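\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hof}{\mathcal H}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\graph}{\operatorname{graph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\transp{^{\text{\sf T}}}

\title{Lipschitz selections and Hoffman constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
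The Hoffman constant of a convex feasibility problem measures how fast its solution \emph{set} moves with the data. We determine when a \emph{single} solution can be chosen so that it moves no faster, up to a factor independent of the dimensions. If the data are measured in the $\ell_p$-norm and the solutions in the $\ell_q$-norm, such a factor exists if and only if
\[
1<q\le 2\le p<\infty,
\]
and the best factor is then of exact order $p/(q-1)$. The upper bound holds for all set-valued mappings with closed convex graph, also between $L_p$ spaces and between Schatten classes of matrices. The lower bound is attained by polyhedral mappings. For $\ell_\infty$ data or $\ell_1$ solutions, each of the two norms costs only a logarithm of the dimension, and for $\ell_1$ this logarithm is necessary. The upper bound comes from a Hoffman bound for the square root of a graph Laplacian, combined with a Riesz transform inequality and its dual.
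\end{abstract}

\section{Introduction}

Hoffman's theorem~\cite{Hoff52} says that the solution set of a system of linear constraints is a Lipschitz function of the right-hand side. The best Lipschitz constant, the \emph{Hoffman constant}, governs the linear convergence of many optimization algorithms~\cite{ApplHLL23,GutmP21,PenaR19}. Pe\~na, Vera, and Zuluaga characterized it for arbitrary norms and reference polyhedra~\cite{PenaVZ21} and developed its duality theory~\cite{PenaVZ23}.

One result of~\cite{PenaVZ23} links this set-valued quantity to single-valued maps. For Euclidean norms and a full row-rank matrix $A$, the Hoffman constant of $Ax=b$ over a box equals the condition measure $\chi(A)$. The latter is the supremum of the norms of the weighted least-squares rules $b\mapsto DA\transp(ADA\transp)^{-1}b$. In general, however, Hoffman's bound provides no rule at all. It lets us follow a moving right-hand side by repeatedly correcting the current solution, but the solution reached depends on the route taken. A feedback law or a decision rule must be a function of the data alone. This paper answers the following question.

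\begin{quote}
For which $\ell_p$-norms on the data and $\ell_q$-norms on the solutions does every convex feasibility problem have a solution rule whose Lipschitz constant is the Hoffman constant, up to a factor independent of the dimensions? What is the best factor?
\end{quote}

We show that such a factor exists exactly when $1<q\le2\le p<\infty$, and that it is of order $p/(q-1)$ (Theorem~\ref{thm.upper} and Theorem~\ref{thm.lower}).

The classical selection theorems do not give this. The Steiner point selects from bounded convex subsets of Euclidean $n$-space at the cost of a factor of order $\sqrt n$, and no selector defined on all such sets does better~\cite{BenyL00,PrzeY89}. The constants in the finiteness principle of Fefferman and Shvartsman~\cite{FeffS18} also depend on the dimension of the values. Theorems of Bartle--Graves type hold in Banach spaces, but they give selections that are only continuous and calm~\cite{DontR14}. The least-norm solution can be arbitrarily less stable than the solution set, even in the plane (Example~\ref{ex.least}).

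The closest earlier results are extension theorems. When the graph of the solution mapping is a linear subspace, our question is about extending and lifting operators, and Maurey's theorem~\cite{Maur74} gives dimension-free bounds in the above range of exponents. In the same range, Naor, Peres, Schramm, and Sheffield~\cite{NaorPSS06}, building on Ball~\cite{Ball92}, showed that Lipschitz maps from subsets of $L_p$ to $L_q$ extend with loss $O(\sqrt{p/(q-1)})$. For fixed $p$ the loss even stays bounded as $q\to1$~\cite[Corollary 8]{Naor26}. Our results show that selection is more expensive than extension: its exact cost is the square of the bound in~\cite{NaorPSS06}.

Our upper bound uses a recent advance in harmonic analysis. Ouyang, Spector, and Stockdale~\cite{OuyaSS26} proved a dimension-free weak-type bound for the Euclidean Riesz transform by means of an obstacle problem. Their method was carried over to manifolds in~\cite{ChenJLL26} and to graphs in~\cite{Wang26}. Lemma~\ref{lem.riesz} below is a matrix-valued version, proved by that method. The reduction to weighted graphs through a minimax argument follows Ball~\cite{Ball92}, who also pointed to a relation between Riesz transforms and Lipschitz maps. The link with Hoffman constants is Lemma~\ref{lem.half}. Our lower bound shows that the loss incurred by passing through Riesz transforms is real.

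\subsection{Overview of main results}

Let $U$ and $V$ be real Banach spaces and let $\Phi:U\rightrightarrows V$ be a set-valued mapping, with $\graph(\Phi)=\{(u,v):v\in\Phi(u)\}$ and $\dom(\Phi)=\{u:\Phi(u)\ne\emptyset\}$. We call $\Phi$ \emph{closed convex}, or \emph{polyhedral}, if its graph is. The model case is the solution mapping
\[
b\mapsto\{x\in R: Ax-b\in S\},
\]
where $A$ is a matrix and $R,S$ are closed convex reference sets. The \emph{Hoffman constant} $\Hof(\Phi)$ is the least $H\in[0,\infty]$ such that
\begin{equation}\label{eq.hoffman}
\dist(v,\Phi(u'))\le H\|u-u'\|\quad\text{for all }(u,v)\in\graph(\Phi),\ u'\in\dom(\Phi).
\end{equation}
This agrees with the definition in~\cite{PenaVZ23}. It is finite for polyhedral mappings. A \emph{selection} of $\Phi$ is a function $f:\dom(\Phi)\to V$ with $f(u)\in\Phi(u)$ for all $u$. We write $\Lip(f)$ for its Lipschitz constant.

For finite-dimensional $U$ and $V$, let $\Lambda(U,V)$ be the infimum of all $C$ such that every polyhedral $\Phi:U\rightrightarrows V$ has a selection with $\Lip(f)\le C\,\Hof(\Phi)$. Put
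\[
\Lambda(p,q):=\sup_{m,n}\Lambda(\ell_p^m,\ell_q^n),\qquad 1\le p,q\le\infty.
\]
Throughout, $r'=r/(r-1)$ is the conjugate exponent, $[n]=\{1,\dots,n\}$, and the symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. Theorem~\ref{thm.upper}, Corollary~\ref{cor.endpoint}, and Theorem~\ref{thm.lower} together show that
\[
\Lambda(p,q)\asymp\frac{p}{q-1}\quad\text{if }1<q\le2\le p<\infty,\qquad\quad \Lambda(p,q)=\infty\quad\text{otherwise},
\]
and that $\sup_m\Lambda(\ell_2^m,\ell_1^n)\asymp\ln n$ for $n\ge3$. The last pair of norms is the one that defines the facial distance of a polytope (Example~\ref{ex.facial}).

\section{Hoffman selection inequality}\label{sec.upper}

This section proves the upper bounds. We first show that the most obvious selection is unsuitable.

\begin{example}\label{ex.least}
Let $\epsilon>0$ and $\Phi(b)=\{x\in\R^2:x_1+\epsilon x_2\ge b_1,\ x_1-\epsilon x_2\ge b_2\}$, with Euclidean norms. Increasing $x_1$ by the larger violation restores feasibility, so $\Hof(\Phi)\le1$. For $|t|\le1$ and $b=(1+\epsilon^2t,1-\epsilon^2t)$, the least-norm solution is $(1,\epsilon t)$. Indeed, both constraints are tight at this point, and it lies in the cone of their normals. Hence the least-norm selection has Lipschitz constant at least $1/(\sqrt2\epsilon)$.
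\end{example}

By an \emph{$r$-space} we mean either a real space $L_r$ over a measure space, such as $\ell_r^n$, or the space of real $n\times n$ matrices with the Schatten $r$-norm. The latter is the $\ell_r$-norm of the singular values. For $1<r<\infty$, an $r$-space is reflexive and its dual is an $r'$-space. Define
\[
C_2:=1,\qquad C_r:=3(r-1)\quad\text{for }r>2.
\]

\begin{theorem}[Hoffman selection inequality]\label{thm.upper}
Suppose $1<q\le2\le p<\infty$, $U$ is a $p$-space, and $V$ is a $q$-space. Let $\Phi:U\rightrightarrows V$ be closed convex with $\Hof(\Phi)<\infty$. Then for every $(\bar u,\bar v)\in\graph(\Phi)$ there is a selection $f$ of $\Phi$ such that $f(\bar u)=\bar v$ and
\[
\Lip(f)\le C_p\,C_{q'}\,\Hof(\Phi)\le 9\,\frac{p-1}{q-1}\,\Hof(\Phi).
\]
\end{theorem}

No Slater condition is needed, and the values of $\Phi$ may be unbounded. Conversely, if every point of the graph lies on an $L$-Lipschitz selection, then clearly $\Hof(\Phi)\le L$. Thus Theorem~\ref{thm.upper} characterizes the Hoffman constant by single-valued maps, up to the factor $C_pC_{q'}$. The case $p=q=2$, where this factor is one, is the elementary one, because Lemma~\ref{lem.riesz} is then an identity.

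\begin{corollary}\label{cor.endpoint}
Let $m,n\ge3$. Theorem~\ref{thm.upper} remains true under either or both of the following changes.
\begin{enumerate}[label=(\alph*)]
\item $U$ is $\ell_\infty^m$ or the $m\times m$ matrices with the operator norm, and $C_p$ is replaced by $3e\ln m$.
\item $V$ is $\ell_1^n$ or the $n\times n$ matrices with the nuclear norm, and $C_{q'}$ is replaced by $3e\ln n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm.upper} with $p=1+\ln m$ in case (a) and $q'=1+\ln n$ in case (b). Then $\|u\|_\infty\le\|u\|_p\le e\|u\|_\infty$ and $\|v\|_q\le\|v\|_1\le e\|v\|_q$, respectively.
\end{proof}

\begin{example}\label{ex.facial}
Let the columns of $A$ be the $n\ge3$ vertices of a polytope $P$ in Euclidean space. Its facial distance $\delta$ is the least distance between a nonempty proper face and the convex hull of the remaining vertices. With the $\ell_1$-norm on $\R^n$, the mapping $u\mapsto\{x\ge0:\sum_ix_i=1,\ Ax=u\}$ has Hoffman constant $2/\delta$; see~\cite{GutmP21,PenaR19}. Hence every polytope has barycentric coordinates $u\mapsto x(u)$ such that
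\[
\|x(u)-x(u')\|_1\le\frac{6e\ln n}{\delta}\,\|u-u'\|_2\quad\text{for all }u,u'\in P.
\]
\end{example}

The proof of Theorem~\ref{thm.upper} uses two lemmas about weighted graphs. Take the complete graph on $\{0,1,\dots,N\}$. Give each edge $ij$ a length $\ell_{ij}>0$ and a weight $\mu_{ij}>0$, with $\sum_{i<j}\mu_{ij}=1$. For $i\in[N]$ put $\pi_i=\frac12\sum_{j\ne i}\mu_{ij}$, so that $\sum_{i\in[N]}\pi_i\le1$. For a vector-valued function $f$ on $[N]$, set $f_0=0$ and define
\[
(\nabla f)_{ij}=\frac{f_i-f_j}{\ell_{ij}}\quad(0\le i<j\le N),\qquad
(\Delta f)_i=\frac1{\pi_i}\sum_{0\le j\le N,\ j\ne i}\frac{\mu_{ij}}{\ell_{ij}^2}(f_i-f_j)\quad(i\in[N]).
\]
Then $\ip{\nabla f}{\nabla g}_\mu=\ip{f}{\Delta g}_\pi$, where the subscripts indicate weighted sums. In particular, $\Delta$ is self-adjoint and positive definite on $L_2(\pi)$.

For large $c>0$ we can write $\Delta=c^2(I-W)$, where $W$ has nonnegative entries and row sums less than one. Also $1-\sqrt{1-x}=\sum_{k\ge1}c_kx^k$ with $c_k>0$ and $\sum_kc_k=1$. Thus $T:=\sum_kc_kW^k$ satisfies
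\begin{equation}\label{eq.root}
\Delta^{1/2}=c\,(I-T),\qquad T_{ij}\ge0,\qquad \sum_jT_{ij}<1,\qquad \pi_iT_{ij}=\pi_jT_{ji}.
\end{equation}
The first lemma transfers Hoffman's bound to $\Delta^{1/2}$.

\begin{lemma}\label{lem.half}
Suppose $V$ is reflexive, $\Phi:U\rightrightarrows V$ is closed convex, $0\in\Phi(0)$, and $H:=\Hof(\Phi)<\infty$. For all $u_1,\dots,u_N\in\dom(\Phi)$ there are $v_i\in\Phi(u_i)$ such that
\[
\|(\Delta^{1/2}v)_i\|\le H\,\|(\Delta^{1/2}u)_i\|\quad\text{for all }i\in[N].
\]
\end{lemma}

\begin{proof}
Let $\mathcal V=\prod_i\Phi(u_i)$ and $\eta_i=H\|u_i-(Tu)_i\|$. If $v\in\mathcal V$, then by~\eqref{eq.root} the pair $((Tu)_i,(Tv)_i)$ is a convex combination of $(0,0)$ and the pairs $(u_j,v_j)$. It therefore lies in $\graph(\Phi)$. Distances to closed convex sets are attained in $V$, so~\eqref{eq.hoffman} yields a sequence $v^0,v^1,\ldots\in\mathcal V$ with
\[
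\|v^k_i-(Tv^{k-1})_i\|\le\eta_i\quad\text{for all }i\in[N],\ k\ge1.
\]
The sequence is bounded because the row sums of $T$ are less than one. The averages $\hat v^K=\frac1K\sum_{k=1}^Kv^k$ belong to $\mathcal V$, and
\[
(I-T)\hat v^K=\frac1K\sum_{k=1}^K(v^k-Tv^{k-1})+\frac1K\,T(v^0-v^K).
\]
Hence any weak cluster point $v$ of the averages lies in $\mathcal V$ and satisfies $\|v_i-(Tv)_i\|\le\eta_i$. Multiply by $c$.
\end{proof}

The second lemma bounds the Riesz transform $\mathcal R:=\nabla\Delta^{-1/2}$. Its proof is the obstacle method of~\cite{OuyaSS26,ChenJLL26,Wang26}, with the rank of a matrix in place of the size of a support. Truncated second moments of Riesz transforms also appear in~\cite{BanuHV26}.

\begin{lemma}\label{lem.riesz}
Suppose $1<q\le2$ and $V$ is a $q$-space. Then for all $f:[N]\to V$,
\[
\|\mathcal Rf\|_{L_q(\mu;V)}\le C_{q'}\|f\|_{L_q(\pi;V)}.
\]
\end{lemma}

\begin{proof}
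For $q=2$ the map $\mathcal R$ is an isometry, so let $q<2$. It is enough to treat matrices. Scalars are $1\times1$ matrices, and the case $V=L_q$ follows by integrating the $q$-th power of the scalar inequality. Write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values of $X$, and $\|X\|_1$, $\|X\|_2$ for its nuclear and Frobenius norms.

Fix $t>0$. Let the matrix-valued function $w$ minimize the coercive convex function
\[
\tfrac12\ip{w}{\Delta^{1/2}w}_\pi-\ip{f}{w}_\pi+t\sum_i\pi_i\|w_i\|_1,
\]
and put $h=f-\Delta^{1/2}w$. The optimality conditions are
\begin{equation}\label{eq.opt}
s_1(h_i)\le t,\qquad \ip{h_i}{w_i}=t\|w_i\|_1\qquad(i\in[N]).
\end{equation}
By~\eqref{eq.root} we have $\sum_i\pi_iT_{ij}\le\pi_j$. Hence
\[
\ip{h}{\Delta^{1/2}w}_\pi\ge c\,t\sum_i\pi_i\Big(\|w_i\|_1-\sum_jT_{ij}\|w_j\|_1\Big)\ge0,
\]
that is, $\ip hh_\pi\le\ip hf_\pi$. Let $\psi_t(s)=\max_{0\le x\le t}(2xs-x^2)$. Von Neumann's trace inequality gives
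\begin{equation}\label{eq.h1}
\ip hh_\pi\le2\ip hf_\pi-\ip hh_\pi\le\sum_i\pi_i\sum_k\psi_t(s_k(f_i)).
\end{equation}
The same inequality and~\eqref{eq.opt} force $s_k(h_i)=t$ whenever $s_k(w_i)>0$. Therefore
\begin{equation}\label{eq.h2}
t^2\sum_{i<j}\mu_{ij}\rank\big((\nabla w)_{ij}\big)\le2t^2\sum_i\pi_i\rank(w_i)\le2\ip hh_\pi.
\end{equation}
If $X=Y+Z$, then $s_{k+\rank(Z)}(X)\le s_k(Y)$ by Weyl's inequality. Consequently
\[
\sum_k\min\{s_k(X),t\}^2\le\|Y\|_2^2+t^2\rank(Z).
\]
Apply this on each edge to $\mathcal Rf=\mathcal Rh+\nabla w$. Since $\ip{\mathcal Rh}{\mathcal Rh}_\mu=\ip hh_\pi$, inequalities~\eqref{eq.h1} and~\eqref{eq.h2} yield
\begin{equation}\label{eq.truncated}
\sum_{i<j}\mu_{ij}\sum_k\min\{s_k((\mathcal Rf)_{ij}),t\}^2\le3\sum_i\pi_i\sum_k\psi_t(s_k(f_i)).
\end{equation}
Here $\psi_t(s)=2ts-t^2$ for $t\le s$ and $\psi_t(s)=s^2$ for $t\ge s$. Direct integration gives
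\[
\int_0^\infty\min\{s,t\}^2\,t^{q-3}\,dt=\frac{2s^q}{q(2-q)},\qquad
\int_0^\infty\psi_t(s)\,t^{q-3}\,dt=\frac{2s^q}{q(2-q)(q-1)}.
\]
Integrating~\eqref{eq.truncated} against $t^{q-3}dt$ shows that $\mathcal R$ has norm at most $(3/(q-1))^{1/q}\le C_{q'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
After a translation we may assume $(\bar u,\bar v)=(0,0)$. Let $H=\Hof(\Phi)$ and $L=C_pC_{q'}H$. Fix distinct points $u_0=0,u_1,\dots,u_N$ of $\dom(\Phi)$. Put $\ell_{ij}=\|u_i-u_j\|$, so that $\|(\nabla u)_{ij}\|=1$ on every edge. Let $\mathcal V=\prod_{i\in[N]}\Phi(u_i)$.

Consider any positive weights $\mu$ as above. For $y:[N]\to U^*$, Lemma~\ref{lem.riesz} applied to the $p'$-space $U^*$ gives
\[
\ip{y}{\Delta^{1/2}u}_\pi=\ip{\mathcal Ry}{\nabla u}_\mu\le C_p\|y\|_{L_{p'}(\pi;U^*)}.
\]
Thus $\|\Delta^{1/2}u\|_{L_p(\pi;U)}\le C_p$. Take $v\in\mathcal V$ from Lemma~\ref{lem.half}. Then
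\begin{equation}\label{eq.average}
\sum_{i<j}\mu_{ij}\|(\nabla v)_{ij}\|
\le\|\mathcal R\Delta^{1/2}v\|_{L_q(\mu;V)}
\le C_{q'}\|\Delta^{1/2}v\|_{L_q(\pi;V)}
\le C_{q'}H\|\Delta^{1/2}u\|_{L_q(\pi;U)}
\le L.
\end{equation}
The second step is Lemma~\ref{lem.riesz} and the third is Lemma~\ref{lem.half}. The last holds because $q\le p$ and $\pi$ has mass at most one.

Let $\varphi(v,\mu)$ be the left-hand side of~\eqref{eq.average}. We have shown that $\inf_{v\in\mathcal V}\varphi(v,\mu)\le L$ for every positive probability vector $\mu$. The same bound holds if $\mu$ has zero entries, since $\varphi(v,(1-\epsilon)\mu+\epsilon\mu')\ge(1-\epsilon)\varphi(v,\mu)$ for any positive $\mu'$. The function $\varphi$ is continuous, convex in $v$, and linear in $\mu$, and the simplex of weights is compact. By Sion's minimax theorem~\cite{Sion58},
\begin{equation}\label{eq.finite}
\inf_{v\in\mathcal V}\ \max_{0\le i<j\le N}\frac{\|v_i-v_j\|}{\|u_i-u_j\|}=\max_\mu\inf_{v\in\mathcal V}\varphi(v,\mu)\le L.
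\end{equation}

Finally, the sets $\{v\in\Phi(u):\|v\|\le(L+1)\|u\|\}$, for $u\in\dom(\Phi)$, are nonempty and weakly compact. Hence their product is compact. For $u,u'\in\dom(\Phi)$ and $0<\epsilon<1$, the condition $\|f(u)-f(u')\|\le(L+\epsilon)\|u-u'\|$ defines a closed subset of the product. By~\eqref{eq.finite}, any finitely many of these subsets intersect. A point common to all of them is the required selection.
\end{proof}

\section{Tree-structured feasibility problems}\label{sec.lower}

This section shows that neither the order of the constant nor the range of exponents in Theorem~\ref{thm.upper} can be improved, even for polyhedral mappings.

\begin{theorem}\label{thm.lower}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item If $1<q\le2\le p<\infty$, then $\Lambda(p,q)\gtrsim p/(q-1)$.
\item For all $n\ge 3$, $\ \sup_m\Lambda(\ell_2^m,\ell_1^n)\gtrsim\ln n$.
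\item For all pairs $(p,q)\in[1,\infty]^2$ not covered by (a), $\Lambda(p,q)=\infty$.
\end{enumerate}
\end{theorem}

The problems behind (a) have one constraint at each node of a tree. Part of the data selects a path, and only the constraints on that path can bind. This keeps the Hoffman constant bounded. Successive levels live at rapidly decreasing scales. As a result, a Lipschitz selection must fix its average derivative at each level independently of how the path continues.

The proof uses two classical facts and two elementary lemmas.

\medskip
\noindent{\bf Fact 1} (Kashin~\cite{Kash77}). There is an absolute constant $\kappa$ such that every $\R^N$ has a subspace $E$ with $\dim E\ge N/2$ and $\sqrt N\|z\|_2\le\kappa\|z\|_1$ for all $z\in E$.

\medskip
\noindent{\bf Fact 2} (Grothendieck--Krivine, see~\cite[Theorem 1.f.14]{LindT79}). There is an absolute constant $K_G$ such that every bounded operator $D:L_p\to L_q$ and every finite family $x_i\in L_p$ satisfy
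\[
\Big\|\Big(\sum_i|Dx_i|^2\Big)^{1/2}\Big\|_q\le K_G\|D\|\,\Big\|\Big(\sum_i|x_i|^2\Big)^{1/2}\Big\|_p.
\]

The first lemma is an instance of Robinson's error bound argument~\cite{Robi75}.

\begin{lemma}\label{lem.tube}
Let $Z$ be a closed convex set in a finite-dimensional normed space. Suppose $z\in Z$, $\|a-z\|\le t$, $t'>0$, and $\dist(a',Z)\le t'/2$. Then some $z'\in Z$ satisfies $\|a'-z'\|\le t'$ and $\|z'-z\|\le3(\|a-a'\|+|t-t'|)$.
\end{lemma}

\begin{proof}
Put $\delta=\|a-a'\|+|t-t'|$, so that $\|a'-z\|\le t'+\delta$. Take $z_0\in Z$ with $\|a'-z_0\|\le t'/2$. Let $\theta=\delta/(\delta+t'/2)$ and $z'=(1-\theta)z+\theta z_0$. Then $\|a'-z'\|\le(1-\theta)(t'+\delta)+\theta t'/2=t'$ and $\|z'-z\|\le\theta(\delta+3t'/2)\le3\delta$.
\end{proof}

The second lemma is a finite substitute for Gaussian vectors. From now on, $L_r$ spaces over finite sets use the uniform probability measure.

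\begin{lemma}\label{lem.embed}
Let $2\le r<\infty$, let $d$ be a positive multiple of $\lfloor r\rfloor$, and let $I$ be a finite nonempty set. There are a set $\Omega$ with $|\Omega|\le2\cdot5^rd|I|$ and functions $\gamma_i:\Omega\to\R^d$, $i\in I$, such that $\|\gamma_i(\omega)\|_2^2=d$ for all $\omega$, and
\[
\Big\|\sum_i\ip{\gamma_i}{x_i}\Big\|_{L_r(\Omega)}\ge\frac{\sqrt{\lfloor r\rfloor}}{10}\Big(\sum_i\|x_i\|_2^2\Big)^{1/2}\quad\text{for all }x_i\in\R^d.
\]
\end{lemma}

\begin{proof}
Let $h=\lfloor r\rfloor$. Cut the vectors $x_i$ into a total of $B=d|I|/h$ pieces $y_1,\dots,y_B\in\R^h$. Let $\theta$ be uniform on a $\frac12$-net of the unit sphere of $\R^h$ with at most $5^h$ points. Independently, let $\epsilon$ be a uniformly chosen row of a Hadamard matrix whose order lies in $[B,2B)$. Let $\Omega$ be the set of pairs $(\theta,\epsilon)$, and let the $b$-th piece of $(\gamma_i)_{i\in I}$ be $\sqrt h\,\epsilon_b\theta$. Then $\sum_i\ip{\gamma_i}{x_i}=\sqrt h\,\ip{\theta}{y}$ with $y=\sum_b\epsilon_by_b$. Some point of the net has $\ip\theta y\ge\|y\|_2/2$, so $\E_\theta|\ip\theta y|^r\ge(\|y\|_2/10)^r$. Finally, $(\E_\epsilon\|y\|_2^r)^{2/r}\ge\E_\epsilon\|y\|_2^2=\sum_b\|y_b\|_2^2$.
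\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}(a)]
Put
\[
\alpha=\lfloor p\rfloor,\qquad\beta=\lfloor q'\rfloor,\qquad d=\alpha\beta,\qquad k=\alpha d=\alpha^2\beta.
\]
Note that $d\le k\le d^2$. We construct spaces $U$ and $V$, isometric to some $\ell_p^m$ and $\ell_q^n$, with $\Lambda(U,V)\gtrsim\alpha\beta$. In this proof $\|\cdot\|_1$ and $\|\cdot\|_2$ on $\R^{d\times d}$ are the entrywise norms. Let $E\subseteq\R^{d\times d}$ be the subspace given by Fact 1 with $N=d^2$.

\medskip
\noindent\emph{Step 1: the tree and the spaces.}
Group the levels $j\in[k]$ into $\beta$ stages, where level $j$ is in stage $b(j)=\lceil j/\alpha^2\rceil$. A \emph{leaf} is a pair $\lambda=(\sigma,\tau)\in[d]^k\times\{0,1\}^\beta$. Its \emph{node} at level $j$ is
\[
\lambda|j=(j,\sigma_{<j},\tau_{<b(j)}),
\]
where $\sigma_{<j}=(\sigma_1,\dots,\sigma_{j-1})$. Since $\lambda|j$ determines $\lambda|i$ for $i<j$, the set $\mathcal N$ of nodes is a tree.

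Let $\mathcal W=\bigcup_{j\in[k]}[d]^{j-1}$. Take $\Omega$ and $(\gamma_w)_{w\in\mathcal W}$ from Lemma~\ref{lem.embed} with $r=p$. Take $\Omega'$ and $(\gamma'_{j,c})_{j\in[k],c\in[d]}$ from the same lemma with $r=q'$. Define
\[
U=L_p([d]^k\times\Omega)\oplus_p\ell_p(\mathcal N),\qquad V=L_q(\{0,1\}^\beta\times\Omega').
\]

Say that $s\in[d]^k$ \emph{avoids} a word $w$ if $s_i\ne w_i$ at every position $i$ of $w$. For a family $a=(a_w)_{w\in\mathcal W}$ of $d\times d$ matrices, with rows $a_{w,c}$, define
\[
(Ja)(s,\omega)=\sum_{j=1}^k\ \sum_{w\in[d]^{j-1}}\one\{s\text{ avoids }w\}\,\ip{\gamma_w(\omega)}{a_{w,s_j}}.
\]
Let $S(s)\ge0$ be such that $S(s)^2$ is the same double sum with $\|a_{w,s_j}\|_2^2$ in place of the inner product. Lemma~\ref{lem.embed} gives $\|Ja\|_p\ge\sqrt\alpha\,\|S\|_p/10$. In particular, $J$ is injective. For a node $\nu=\lambda|j$ write $a_\nu=a_{\sigma_{<j}}$. We claim that every leaf $\lambda$ satisfies
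\begin{equation}\label{eq.J}
\sum_{j=1}^k\|a_{\lambda|j}\|_1^2\lesssim d^2\beta\,\|Ja\|_p^2.
\end{equation}
Let $n_{j,c}$ be the Euclidean norm of row $c$ of $a_{\lambda|j}$. A uniform $s$ avoids $\sigma$ with probability $(1-1/d)^k\ge4^{-\alpha}\ge4^{-p}$. Given this event, $s_j$ is uniform on $[d]\setminus\{\sigma_j\}$. Next, the events that $s$ first agrees with $\sigma$ at position $j$ are disjoint, and each has probability at least $4^{-p}/k$. By Jensen's inequality, these two observations give
\[
\frac1d\sum_j\sum_{c\ne\sigma_j}n_{j,c}^2\le16\|S\|_p^2\qquad\text{and}\qquad\frac1k\sum_jn_{j,\sigma_j}^2\le16\|S\|_p^2.
\]
Therefore
\[
\sum_j\|a_{\lambda|j}\|_1^2\le d\sum_j\Big(\sum_cn_{j,c}\Big)^2\le2d\sum_j\Big(d\sum_{c\ne\sigma_j}n_{j,c}^2+n_{j,\sigma_j}^2\Big)\le32d(d^2+k)\|S\|_p^2.
\]
Since $k\le d^2$ and $d/\alpha=\beta$, this proves~\eqref{eq.J}.

For $\nu=\lambda|j$ define $Q_\nu:V\to\R^{d\times d}$ by letting row $c$ of $Q_\nu v$ be
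\[
\E_{s',\omega'}\big[v(s',\omega')\,\one\{s'_{<b(j)}=\tau_{<b(j)}\}\,\gamma'_{j,c}(\omega')\big].
\]
These maps have the following \emph{lifting property}. Given a leaf $\lambda$ and $z_1,\dots,z_k\in\R^{d\times d}$, there is $v\in V$ with
\begin{equation}\label{eq.Q}
\|v\|^2\le\frac{400}{\beta}\sum_j\|z_j\|_2^2
\end{equation}
such that, for each node $\nu$ at level $j$, we have $Q_\nu v=z_j$ if $Q_\nu=Q_{\lambda|j}$ and $Q_\nu v=0$ otherwise. Indeed, by Lemma~\ref{lem.embed} and the Hahn--Banach theorem there is $\phi\in L_q(\Omega')$ such that $\E[\phi\gamma'_{j,c}]$ is row $c$ of $z_j$ for all $j,c$, and $\|\phi\|_q^2\le(100/\beta)\sum_j\|z_j\|_2^2$. Take $v(s',\omega')=2^\beta\one\{s'=\tau\}\phi(\omega')$. Its norm is $2^{\beta/q'}\|\phi\|_q\le2\|\phi\|_q$.

\medskip
\noindent\emph{Step 2: the feasibility problem and its Hoffman constant.}
Let $M\ge2$ be a parameter, and put
\[
r_j=M^{-2j},\qquad Z_j=\{z\in E:\|z\|_1\le Mr_j\}.
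\]
For a leaf $\lambda$ define $t^\lambda\in\R^{\mathcal N}$ as follows. At a node $\nu$ of level $j$, let $t^\lambda_\nu=0$ if $\nu=\lambda|j$, and $t^\lambda_\nu=4Mr_j$ otherwise. Let $\mathcal D\subseteq U$ be the polytope of all pairs $(Ja,t)$ such that $t$ is a convex combination of the vectors $t^\lambda$, and each $a_w$ with $w\in[d]^{j-1}$ is within $\ell_1$-distance $r_j$ of $Z_j$. For $(Ja,t)\in\mathcal D$, let $\Phi_0(Ja,t)$ be the set of solutions $v\in V$ of
\begin{equation}\label{eq.system}
Q_\nu v\in Z_j,\qquad\|a_\nu-Q_\nu v\|_1\le2r_j+t_\nu\qquad\text{for all $j$ and all nodes $\nu$ at level $j$}.
\end{equation}
Outside $\mathcal D$ let $\Phi_0$ be empty. This is a polyhedral mapping.

Call a node $\nu$ at level $j$ \emph{active} if $t_\nu<2Mr_j$. At an inactive node, the second constraint in~\eqref{eq.system} follows from the first. If $\nu$ is active, then the leaves through $\nu$ carry more than half of the weight in the convex combination $t$. Hence any two active nodes share a leaf, and so all active nodes lie on the path to one leaf.

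Any segment in $\mathcal D$ splits into finitely many subsegments with a constant active set in their relative interiors. Consider one of them, from $(Ja,t)$ to $(Ja',t')$, with active nodes on the path to $\lambda$. All other nodes are inactive at both endpoints as well. Let $v\in\Phi_0(Ja,t)$. For each $\nu=\lambda|j$, Lemma~\ref{lem.tube} gives $z_j\in E$ such that $Q_\nu v+z_j$ meets both constraints at $\nu$ for the data $(a',t')$, and
\[
\|z_j\|_1\le3\big(\|a_\nu-a'_\nu\|_1+|t_\nu-t'_\nu|\big).
\]
Add the lift of $z_1,\dots,z_k$ to $v$. The result $v'$ satisfies $Q_\nu v'\in Z_j$ at every node of every level $j$, and so $v'\in\Phi_0(Ja',t')$. By~\eqref{eq.Q}, Fact 1, and~\eqref{eq.J},
\[
\|v'-v\|^2\lesssim\frac1{\beta d^2}\sum_j\|z_j\|_1^2\lesssim\|J(a-a')\|_p^2+\frac{k}{\beta d^2}\|t-t'\|_\infty^2\lesssim\|(Ja,t)-(Ja',t')\|^2.
\]
Now concatenate the subsegments, and note that $0\in\Phi_0(0,t^\lambda)$. It follows that $\dom(\Phi_0)=\mathcal D$ and $\Hof(\Phi_0)\lesssim1$.

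We next give the domain an interior. Choose a polyhedral norm $|\cdot|$ on $U$ with $\|u\|\le|u|\le2\|u\|$, and let $B$ be its unit ball. For $u\in\mathcal D+r_kB$ define
\[
\Phi_M(u)=\bigcup\{\Phi_0(u^0):u^0\in\mathcal D,\ |u-u^0|\le2r_k\},
\]
and let $\Phi_M$ be empty elsewhere. Its graph is a projection of a polyhedron. Lemma~\ref{lem.tube} with $Z=\mathcal D$ gives $\Hof(\Phi_M)\le6\Hof(\Phi_0)\lesssim1$.

It remains to prove the following: if $\Phi_M$ has an $L$-Lipschitz selection for every $M$, then $L\gtrsim\alpha\beta$.

\medskip
\noindent\emph{Step 3: linearization.}
Let $J_\nu:\R^{d\times d}\to U$ be the restriction of $a\mapsto(Ja,0)$ to the component $a_\nu$. We claim that there are linear maps $D^\lambda:U\to V$, one for each leaf, with $\|D^\lambda\|\le L$ and the following properties for $\nu=\lambda|j$:
\begin{enumerate}[label=(\roman*)]
\item $D_\nu:=D^\lambda J_\nu$ depends only on $\nu$, and not on the leaf $\lambda$ through $\nu$;
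\item $Q_\nu D_\nu$ is a projection of $\R^{d\times d}$ onto $E$.
\end{enumerate}
In this step, constants in $O(\cdot)$ may depend on everything except $M$. Note that $U$, $V$, $J$, and $Q_\nu$ do not depend on $M$.

Let $f$ be an $L$-Lipschitz selection of $\Phi_M$. Put $g(u)=\E f(u+\xi)$, where $\xi$ has a smooth density supported in $\frac12r_kB$. Then $g$ is smooth and $L$-Lipschitz near $\mathcal D$. Fix smooth probability densities on $E$ and on $\R^{d\times d}$, each supported in the $\ell_1$ unit ball. Draw $y_w$ and $y'_w$ from them, respectively, all independently. Set $a_w=r_j(My_w+y'_w)$ for $w\in[d]^{j-1}$. Then $(Ja,t^\lambda)\in\mathcal D$. Define the averaged derivative
\[
D^\lambda_M=\E\,g'(Ja,t^\lambda),\qquad\|D^\lambda_M\|\le L.
\]
Integration by parts shows that if a smooth function is bounded by $\eta$ on the support of these variables, then its expected derivative in $y_w$ or $y'_w$ is $O(\eta)$.

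Suppose $\lambda|j=\tilde\lambda|j=\nu$, and let $w=\sigma_{<j}$. The vectors $t^\lambda$ and $t^{\tilde\lambda}$ agree at all levels up to $j$. Hence
\[
g(Ja,t^\lambda)-g(Ja,t^{\tilde\lambda})=O(M\cdot M^{-2(j+1)})=O(r_j/M).
\]
The expected derivative of the left-hand side in $y'_w$ is $r_j(D^\lambda_M-D^{\tilde\lambda}_M)J_\nu$. Therefore $(D^\lambda_M-D^{\tilde\lambda}_M)J_\nu=O(1/M)$.

Next, $Q_\nu f$ takes values in $E$, and hence so does $Q_\nu D^\lambda_M$. Moreover, $f((Ja,t^\lambda)+\xi)$ solves~\eqref{eq.system} for data within $O(r_k)$ of $(a,t^\lambda)$, because $J$ is injective. Since $t^\lambda_\nu=0$, we get
\[
Q_\nu g(Ja,t^\lambda)-a_w=O(r_j).
\]
The expected derivative of the left-hand side in $y_w$ is the restriction of $Mr_j(Q_\nu D^\lambda_MJ_\nu-I)$ to $E$. Therefore $Q_\nu D^\lambda_MJ_\nu=I+O(1/M)$ on $E$.

Let $M\to\infty$ along a sequence on which all $D^\lambda_M$ converge. The limits satisfy (i) and (ii).

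\medskip
\noindent\emph{Step 4: the trace estimate.}
Let $e_{c,i}$ be the matrix units of $\R^{d\times d}$. For a leaf $\lambda=(\sigma,\tau)$, $j\in[k]$, and $i\in[d]$, define $x_{j,i}=J_{\lambda|j}\,e_{\sigma_j,i}\in U$. Its component in $\ell_p(\mathcal N)$ is zero, and its other component is
\[
x_{j,i}(s,\omega)=\one\{s\text{ first agrees with }\sigma\text{ at position }j\}\,\big(\gamma_{\sigma_{<j}}(\omega)\big)_i.
\]
Define $x^*_{j,i}\in V^*=L_{q'}(\{0,1\}^\beta\times\Omega')$ by
\[
x^*_{j,i}(s',\omega')=2\cdot\one\{s'\text{ first differs from }\tau\text{ at position }b(j)\}\,\big(\gamma'_{j,\sigma_j}(\omega')\big)_i.
\]
These indicators come from the standard extremal example for Stein's martingale inequality~\cite{Stei70}. Indicators at different positions have disjoint supports, and each stage has $\alpha^2$ levels. Thus, pointwise,
\[
\sum_{j,i}|x_{j,i}|^2\le d,\qquad\sum_{j,i}|x^*_{j,i}|^2\le4\alpha^2d.
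\]
The Cauchy--Schwarz and H\"older inequalities, together with Fact 2, give
\begin{equation}\label{eq.trace}
\sum_{j,i}\ip{x^*_{j,i}}{D^\lambda x_{j,i}}\le2K_GL\,\alpha d.
\end{equation}

Now let $\lambda$ be uniformly random. Given $\lambda|j=\nu$, the variables $\sigma_j$ and $\tau_{b(j)}$ are independent and uniform. By (i), $D^\lambda x_{j,i}=D_\nu e_{\sigma_j,i}$. Averaging over $\tau_{b(j)}$ turns twice the indicator in $x^*_{j,i}$ into $\one\{s'_{<b(j)}=\tau_{<b(j)}\}$. Hence, by the definition of $Q_\nu$ and by (ii),
\[
\E\Big[\sum_i\ip{x^*_{j,i}}{D^\lambda x_{j,i}}\ \Big|\ \lambda|j=\nu\Big]=\frac1d\sum_{c,i}(Q_\nu D_\nu e_{c,i})_{c,i}=\frac{\tr(Q_\nu D_\nu)}d=\frac{\dim E}d\ge\frac d2.
\]
Summing over $j$ and using~\eqref{eq.trace}, we obtain $kd/2\le2K_GL\,\alpha d$. Thus $L\ge\alpha\beta/(4K_G)\gtrsim p/(q-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}(b) and (c)]
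A polyhedral mapping stays polyhedral when it is transported by linear embeddings. Hence, if $U_0$ and $V_0$ embed in $U$ and $V$ with distortions $c_1$ and $c_2$, then
\begin{equation}\label{eq.mono}
\Lambda(U_0,V_0)\le c_1c_2\,\Lambda(U,V).
\end{equation}

(b) Use the construction above with $p=2$ and an integer $q'=\beta\ge2$. Then $d=2\beta$ and $k=4\beta$. Lemma~\ref{lem.embed} gives
\[
n_0:=\dim V\le2^\beta\cdot2\cdot5^\beta kd^2=32\beta^310^\beta\le160^\beta.
\]
The $\ell_1$- and $\ell_q$-norms on $\R^{n_0}$ differ by a factor of at most $n_0^{1/\beta}\le160$. By~\eqref{eq.mono}, $\sup_m\Lambda(\ell_2^m,\ell_1^n)\gtrsim\beta$ whenever $n\ge160^\beta$. For $n<160^2$ use the trivial bound $\Lambda\ge1$.

(c) By Dvoretzky's theorem~\cite{BenyL00}, for each $r\in[1,\infty]$ every Euclidean space embeds in some $\ell_r^n$ with distortion at most $2$. By~\eqref{eq.mono}, it is therefore enough to treat pairs in which one exponent is $2$. Part (b) gives $\Lambda(2,1)=\infty$. Every finite-dimensional normed space embeds in some $\ell_\infty^m$ with distortion at most $2$. So part (a) with $p\to\infty$ gives $\Lambda(\infty,2)=\infty$. For the remaining cases, let $E\subseteq\R^N$ be as in Fact 1. Observe that any $D:\ell_p^N\to\ell_q^N$ with $\tr D=\dim E$ has $\|D\|\ge\max_i|D_{ii}|\ge1/2$.

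Suppose $p<2=q$. Define $\Phi(a)=\{z\in E:\|a-z\|_1\le2\}$ for $a$ within $\ell_1$-distance $1$ of $E$. Lemma~\ref{lem.tube} and Fact 1 give $\Hof(\Phi)\le3\kappa N^{1/2-1/p}$. Let $f$ be a Lipschitz selection, and let $y,y'$ be as in Step 3. Since $f$ takes values in $E$ and $f(a)-a$ is bounded, integration by parts shows that any limit point of $\E f'(My+y')$ as $M\to\infty$ is a projection onto $E$. Thus $\Lip(f)\ge1/2$, and $\Lambda(\ell_p^N,\ell_2^N)\gtrsim N^{1/p-1/2}$.

Suppose $p=2<q$. Let $\Pi$ be the orthogonal projection onto $E$, and define $\Phi(a)=\{v:\Pi v=a\}$ for $a\in E$. By Fact 1 and the Hahn--Banach theorem, each $a\in E$ equals $\Pi v$ for some $v$ with $\|v\|_\infty\le\kappa N^{-1/2}\|a\|_2$. Hence $\Hof(\Phi)\le\kappa N^{1/q-1/2}$. A Lipschitz selection $f$ is differentiable at some $a\in E$, and $D=f'(a)\Pi$ has trace $\dim E$. Thus $\Lip(f)\ge1/2$, and $\Lambda(\ell_2^N,\ell_q^N)\gtrsim N^{1/2-1/q}$.
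\end{proof}

\section{Conclusions}

Among $\ell_p$-norms, a Hoffman bound can always be realized by a single-valued solution rule, with a loss independent of the dimensions, exactly when $1<q\le2\le p<\infty$. The loss is of order $p/(q-1)$. The upper bound is a product of two Riesz transform bounds, one on the solution space and one on the dual of the data space. Theorem~\ref{thm.lower} shows that polyhedral problems can force both factors at once.

Three questions remain open. First, we do not know whether the factor $\ln m$ in Corollary~\ref{cor.endpoint}(a) is attained, since the data space in Section~\ref{sec.lower} has dimension more than exponential in $p$. Second, the proof of Theorem~\ref{thm.upper} uses a minimax argument and compactness, and it gives no efficient way to evaluate the selection. It would be useful to know whether a comparable selection of a polyhedral mapping can be evaluated in polynomial time. Third, Lemma~\ref{lem.half} holds for arbitrary norms, so Theorem~\ref{thm.upper} extends to all reflexive spaces for which $U^*$ and $V$ satisfy an inequality like that of Lemma~\ref{lem.riesz}. We do not know whether such inequalities are also necessary.

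\end{document}
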